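# On the class of uniqueness for McKean–Vlasov equations arising in consensus-based optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniqueness for the mean-field equation of Consensus-Based Optimization (CBO) is usually stated among solutions whose consensus point is continuous in time. A truncation argument of Baldi replaces "continuous" with "bounded". We study how much further the class can be enlarged.

For a continuous objective bounded from below and an integrable initial state, every solution has a continuous consensus point, so uniqueness is unconditional under Baldi's hypotheses. The first moment is sharp. For planar anisotropic CBO we give a smooth objective, and heavy-tailed initial laws on the coordinate axes, for which exactly one solution has a bounded consensus point and a continuum of others do not.

We then consider general fields that are Lipschitz on $p$-Wasserstein balls, $p\ge2$, and obey a one-sided growth bound. Let the drift exceed linear growth by at most a nondecreasing factor $h$ of the $p$-th moment. Uniqueness holds for all such fields, among solutions with finite $p$-th moment outside a Borel set $\mathcal N$ of times, if and only if $\mathcal N$ is countable and $\int^\infty dr/(rh(r))=\infty$. The counterexamples have additive noise and start from the origin.

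## 1. Introduction

Consensus-Based Optimization [10] looks for a global minimizer of a continuous function $f\colon\mathbb R^d\to\mathbb R$ with a swarm of agents. Each agent is attracted by a weighted average of the swarm and is perturbed by a noise that vanishes at this average. In the limit of infinitely many agents, a typical one follows the McKean–Vlasov equation

$$dX_t=-\lambda\big(X_t-\mathcal M_\beta(\rho_t)\big)\,dt+S\big(X_t-\mathcal M_\beta(\rho_t)\big)\,dB_t,\qquad \rho_t=\operatorname{Law}(X_t),\tag{1.1}$$

for $t\in[0,T]$. The *consensus point* is

$$\mathcal M_\beta(\mu)=\frac{\int x\,e^{-\beta f(x)}\,d\mu(x)}{\int e^{-\beta f(x)}\,d\mu(x)}.$$

Here $\lambda,\beta>0$, and $S\colon\mathbb R^d\to\mathbb R^{d\times d}$ is Lipschitz with $S(0)=0$. The standard choices are the isotropic noise $S(u)=\nu|u|I_d$ of [10] and the anisotropic noise $S(u)=\nu\operatorname{diag}(u)$ of [4].

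Well-posedness of (1.1) goes back to [3]. In [6, Theorem 2.3], uniqueness is proved among solutions for which $t\mapsto\mathcal M_\beta(\rho_t)$ is continuous. Baldi [1] reduced the problem to Sznitman's theorem through a cut-off on the Wasserstein space, and obtained uniqueness among solutions for which this map is bounded.

For an ordinary SDE with locally Lipschitz coefficients no such side condition is needed, because a continuous path can be stopped. A cut-off acting on the law requires the moments to stay bounded, and continuity of the paths does not ensure this. The present work asks whether solutions can exist that no such cut-off detects.

Our first result is elementary. It shows that, in the setting of [1], the side condition can be dropped.

**Theorem 1.1.** *Let $f$ be continuous, with $f(x)\ge\kappa\log(1+|x|)-C$ for some $\kappa\ge0$. If $\beta\kappa<1$, assume that $\mathbb E|X_0|^{1-\beta\kappa}<\infty$. Then the consensus point of every strong solution to (1.1) is defined and continuous on $[0,T]$. In particular, under the hypotheses of [1] (see Theorem 2.2), pathwise uniqueness holds among all strong solutions.*

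The exponent $1-\beta\kappa$ is sharp. Once this moment is infinite, uniqueness can be lost in passing from continuous to bounded consensus points, and also in passing from bounded to arbitrary ones.

**Theorem 1.2.** *Let $d=2$ and $S(u)=\nu\operatorname{diag}(u)$. Let $\lambda,\nu,\beta,T>0$ and $0\le\kappa<1/\beta$, and set $q=1-\beta\kappa$. There is $f\in C^\infty(\mathbb R^2)$ satisfying*

$$\kappa\log(1+|x|)-C\le f(x)\le\beta^{-1}\log(1+|x|),\qquad|\nabla f(x)|\le C(1+|x|)^2,\tag{1.2}$$

*with the following property. Let $\alpha>0$ be such that $\theta:=q-\alpha\in[0,2/5)$. Let $X_0=\xi e_J$, where $J$ is uniform on $\{1,2\}$, and $\xi$ is symmetric and independent of $J$, with $\mathbb P(|\xi|>r)=r^{-\alpha}$ for $r\ge1$.*

*(a) Equation (1.1) has a strong solution with $\mathcal M_\beta(\rho_t)\equiv0$. It is the only one with a continuous consensus point. If $\theta>0$, it is the only one with a bounded consensus point.*

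*(b) There is $\tau>0$ such that, for every $t_0\in[0,T)$ with $T-t_0\le\tau$, there is a strong solution whose consensus point is defined at all times, vanishes on $[0,t_0]$, and satisfies*

$$c\,(t-t_0)^{-\frac{\theta}{2+2\theta}}\le|\mathcal M_\beta(\rho_t)|\le C\,(t-t_0)^{-\frac{\theta}{2+2\theta}},\qquad t_0<t\le T.$$

The truncation method is not tied to the form of (1.1). It applies to

$$dX_t=v_{\rho_t}(X_t)\,dt+\sigma_{\rho_t}(X_t)\,dB_t,\qquad\rho_t=\operatorname{Law}(X_t),\tag{1.3}$$

whenever the fields are Lipschitz on $p$-Wasserstein balls and satisfy a one-sided growth bound. We call such fields *admissible*. They have *growth $h$* if the drift is at most linear up to a factor $h$ of the $p$-th moment (Definition 3.1).

For admissible fields and $X_0\in L^p$, the method gives exactly one solution with bounded $p$-th moment. The next theorem says precisely when "bounded" can be weakened to "finite".

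**Theorem 1.3.** *Let $d\ge1$ and $p\ge2$. Let $\mathcal N\subseteq[0,T]$ be a Borel set and let $h\colon[0,\infty)\to[1,\infty)$ be nondecreasing. The following are equivalent.*

*(i) For all admissible fields with growth $h$ and all $X_0\in L^p$, pathwise uniqueness for (1.3) holds among the strong solutions such that $\mathbb E|X_t|^p<\infty$ for every $t\notin\mathcal N$.*

*(ii) The set $\mathcal N$ is at most countable, and*

$$\int_1^\infty\frac{dr}{r\,h(r)}=\infty.\tag{1.4}$$

*If (ii) fails, there is a counterexample with $\sigma\equiv I_d$ and $X_0=0$. One solution is $te_1+B_t$. A second one has a different law and has sub-Gaussian tails at each $t\notin\mathcal N$.*

For instance, consider solutions whose $p$-th moment is finite at every time. A factor $h(r)=\log(e+r)$ preserves uniqueness among them, whereas $\log^{1+\varepsilon}(e+r)$ does not. If the moment is only required to be finite at almost every time, uniqueness can fail under linear growth.

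By Theorem 1.1, both families of examples must lie outside the hypotheses of [1]. In Theorem 1.2 the initial law has infinite first moment, and the fields behind Theorem 1.3 are not of CBO form. We make no claim of non-uniqueness for isotropic CBO.

### 1.1. Plan of the paper

Section 2 reviews the known uniqueness classes and outlines our arguments. Section 3 defines admissible fields. The positive results are proved in Section 4. Section 5 proves Theorem 1.2, and Section 6 constructs the counterexamples for Theorem 1.3. Appendix A carries out the truncation argument for admissible fields.

### 1.2. Notation and preliminaries

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The set $\mathcal P$ of probability measures on $\mathbb R^d$ carries the narrow topology. We set

$$\mathfrak m_p(\mu)=\Big(\int|x|^p\,d\mu\Big)^{1/p},\qquad\mathcal P_p=\{\mathfrak m_p<\infty\},\qquad\mathcal P_{p,R}=\{\mathfrak m_p\le R\}.$$

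The Wasserstein distance is $W_p$. The mean, $\mathfrak m_1$ and $\mathfrak m_p$ are $1$-Lipschitz for $W_p$. We fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

The Brownian motion $B$ is defined on a filtered space satisfying the usual conditions, $X_0$ is $\mathscr F_0$-measurable, and $B^*=\sup_{t\le T}|B_t|$. A *strong solution* of (1.3) is a continuous adapted process such that the fields are defined at $\rho_t$ for almost every $t$,

$$\int_0^T\big(|v_{\rho_t}(X_t)|+|\sigma_{\rho_t}(X_t)|^2\big)\,dt<\infty\quad\text{a.s.},\tag{1.5}$$

and the integral equation holds. No moment condition is included; compare [8, Definition 3.1]. The CBO fields are defined at $\mu$ when $\int|x|e^{-\beta f}d\mu<\infty$. All solutions constructed below are adapted to the filtration generated by $X_0$ and $B$.

## 2. Uniqueness classes for McKean–Vlasov SDEs

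### 2.1. The case of globally Lipschitz fields

We use Sznitman's theorem [13] in the form proved in [1, Theorem 2.1].

**Theorem 2.1.** *Let $p\ge2$, let $v,\sigma$ be Lipschitz on $\mathbb R^d\times(\mathcal P_p,W_p)$, and let $X_0\in L^p$. Then (1.3) has exactly one strong solution with $\mathbb E\sup_{t\le T}|X_t|^p<\infty$.*

### 2.2. Local Lipschitz continuity: the established results

For $s,\ell\ge0$, the class $\mathcal O(s,\ell)$ consists of the functions $f$ that are bounded from below and satisfy, for some $c,C>0$,

$$|f(x)-f(y)|\le C(1+|x|+|y|)^s|x-y|,\qquad c|x|^\ell-C\le f(x)-\inf f\le C(1+|x|^\ell).$$

**Theorem 2.2** ([1, Theorem 1.1]). *Let $f\in\mathcal O(s,\ell)$ and $X_0\in L^p$, where $p\ge2$ if $\ell>0$ and $p\ge s+2$ if $\ell=0$. Then (1.1) has a strong solution, and pathwise uniqueness holds among strong solutions with bounded consensus point.*

Moment classes are also the usual setting for general fields. Lyapunov conditions that produce solutions with bounded moments are given in [7]. Hong, Liu and Stannat [8] construct maximal solutions in a class defined by local boundedness in time of a Lyapunov moment. They also prove well-posedness when the Lipschitz constant in $x$ depends on the measure, with an application to CBO.

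Non-uniqueness is known when the fields are less regular. Scheutzow's examples [12] use functions that are only locally Lipschitz in space. The example of Bergerhausen, Nikolaev and Prömel [2] has a Hölder diffusion coefficient. In contrast, the equations in Theorem 1.3 are globally well posed in the usual class for every $X_0\in L^p$. We are not aware of earlier results showing that the restriction to that class, or to bounded consensus points, is necessary.

### 2.3. Outline of the present approach

If the Lipschitz constant in $x$ is independent of the measure, as it is for CBO, then (1.5) along a single path already controls the moments. For admissible fields this is no longer true. We use instead that, under (1.4), the moment can neither reach infinity nor descend from it in finite time. A Baire category argument, of the kind familiar from the theory of the Denjoy integral [11], then turns finiteness into boundedness.

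In Theorem 1.2, the objective has narrow valleys that approach the coordinate axes at infinity. While the consensus point is at the origin, the agents remain on the axes. A displacement of size $\delta$ moves agents at distance $1/\delta$ into the valleys, and these shift the consensus point by about $\delta^{-\theta}$. We close this loop with Schauder's theorem on a set of curves lying between two barriers. The same fixed-point scheme is used in [2], and freezing the consensus curve goes back to [3].

In Theorem 1.3, a very small mass placed far away makes the moment large. This activates a strong drift, which sends more mass far away. The chain has no first link, yet each path is affected by only finitely many links. Such an influx of moment from infinity recalls Wennberg's solutions of the Boltzmann equation with increasing energy [14].

## 3. Structural assumptions and their consequences

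**Definition 3.1.** Fix $p\ge2$. Borel fields $v\colon\mathbb R^d\times\mathcal P\to\mathbb R^d$ and $\sigma\colon\mathbb R^d\times\mathcal P\to\mathbb R^{d\times d}$ are *admissible* if the following two conditions hold.

(1) For each $R>0$ there is $L_R$ such that, for $x,x'\in\mathbb R^d$ and $\mu,\mu'\in\mathcal P_{p,R}$,

$$|v_\mu(x)-v_{\mu'}(x')|+|\sigma_\mu(x)-\sigma_{\mu'}(x')|\le L_R\big(|x-x'|+W_p(\mu,\mu')\big).\tag{3.1}$$

(2) There is $C$ such that, for $x\in\mathbb R^d$ and $\mu\in\mathcal P_p$,

$$x\cdot v_\mu(x)+|\sigma_\mu(x)|^2\le C\big(1+|x|^2+\mathfrak m_p(\mu)^2\big).\tag{3.2}$$

They have *growth $h$* if, in addition, for some $C$ and all $x\in\mathbb R^d$, $\mu\in\mathcal P_p$,

$$|v_\mu(x)|\le C\,h(\mathfrak m_p(\mu))\big(1+|x|+\mathfrak m_p(\mu)\big).\tag{3.3}$$

Conditions (3.2) and (3.3) together give

$$|\sigma_\mu(x)|^2\le C\,h(\mathfrak m_p(\mu))\big(1+|x|+\mathfrak m_p(\mu)\big)^2.\tag{3.4}$$

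Under the hypotheses of Theorem 2.2, the CBO fields satisfy (3.1)–(3.3) with $h\equiv1$; see [1, Proposition 3.2], which is taken from [6]. The argument of [1] needs only (3.1) and (3.2), as we check in Appendix A.

**Proposition 3.2.** *For admissible fields and $X_0\in L^p$, equation (1.3) has exactly one strong solution with $\sup_{t\le T}\mathfrak m_p(\rho_t)<\infty$.*

## 4. A priori estimates and the proof of uniqueness

**Lemma 4.1.** *Let $X$ be a strong solution of (1.3). Suppose that $v_{\rho_t}$ and $\sigma_{\rho_t}$ are $L$-Lipschitz in $x$ for almost every $t$, with $L$ independent of $t$. Then $t\mapsto v_{\rho_t}(0)$ is in $L^1(0,T)$ and $t\mapsto\sigma_{\rho_t}(0)$ is in $L^2(0,T)$. Moreover, for every $q>0$, $\mathbb E|X_0|^q<\infty$ implies $\mathbb E\sup_{t\le T}|X_t|^q<\infty$.*

*Proof.* Choose one continuous path for which (1.5) holds. Along it,

$$|v_{\rho_t}(0)|\le|v_{\rho_t}(X_t)|+L\sup_s|X_s|,$$

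and likewise for $\sigma$. This proves the first claim, since the left-hand sides are deterministic.

Let $r=q\vee2$. Apply the Burkholder–Davis–Gundy and Grönwall inequalities to the stopped process, conditionally on $\mathscr F_0$, and then remove the stopping. We obtain

$$\mathbb E\Big[\sup_{t\le T}|X_t|^r\,\Big|\,\mathscr F_0\Big]\le C\big(|X_0|+\|v_{\rho_\cdot}(0)\|_{L^1}+\|\sigma_{\rho_\cdot}(0)\|_{L^2}\big)^r.$$

The conditional Jensen inequality gives the second claim. ∎

*Proof of Theorem 1.1.* Lemma 4.1 applies to the CBO fields. With $q=(1-\beta\kappa)^+$, we have $(1+|x|)e^{-\beta f(x)}\le C(1+|x|)^q$. Hence $\sup_t(1+|X_t|)e^{-\beta f(X_t)}$ is integrable. By dominated convergence, the numerator and the positive denominator of $\mathcal M_\beta(\rho_t)$ are finite and continuous. The last assertion follows from the case $\kappa=0$ and Theorem 2.2. ∎

Together with Proposition 3.2, the next result proves that (ii) implies (i) in Theorem 1.3. It uses no continuity of the fields.

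**Proposition 4.2.** *Assume (3.3), (3.4) and (1.4). Let $X$ be a strong solution of (1.3) with $\rho_t\in\mathcal P_p$ for all $t$ outside an at most countable set $\mathcal N$. Then $\sup_{t\le T}\mathfrak m_p(\rho_t)<\infty$.*

*Proof.* The function $\phi(t)=\mathfrak m_p(\rho_t)\in[0,\infty]$ is lower semicontinuous, by Fatou's lemma.

*Step 1: a two-sided estimate.* Suppose that $\phi\le A$ on $(s,t)$, with $A\ge1$. By (3.3), (3.4) and the Minkowski and Burkholder–Davis–Gundy inequalities,

$$\|X_t-X_s\|_{L^p}\le CA\Big(h(A)(t-s)+\sqrt{h(A)(t-s)}\Big).\tag{4.1}$$

Thus, if $\phi$ is bounded on an interval, it is finite and continuous on the closure of that interval. Moreover, if $\phi\le2^j$ on $[s,t]$ and $|\phi(t)-\phi(s)|=2^{j-1}$, with $j\ge1$, then $t-s\ge c/h(2^j)$.

Now let $\phi$ be finite and continuous on an interval $I$, and at most $2^i$ at some point of $I$. Suppose that $\phi$ reaches $2^n$ on either side of that point. Considering the first passages through $2^i,\dots,2^n$ in that direction, we get

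$$c\sum_{j=i+1}^n\frac1{h(2^j)}\le T.$$

The series diverges by (1.4). Hence there is a finite $F_i$, independent of $I$, such that

$$\phi\le F_i\quad\text{on }I.\tag{4.2}$$

*Step 2: the category argument.* Let $U$ be the relatively open set of points of $[0,T]$ near which $\phi$ is bounded. On a component $I$ of $U$, the function $\phi$ is continuous, hence bounded by (4.2), hence finite and continuous on $\overline I$.

Suppose that the compact set $K=[0,T]\setminus U$ is not empty. It has no isolated points: such a point would have a neighbourhood covered by the closures of at most two components of $U$, and so would belong to $U$.

The set $K$ is the countable union of the closed sets $K\cap\{\phi\le2^i\}$ and of the points of $K\cap\mathcal N$. These points are nowhere dense in $K$. By Baire's theorem, there are an integer $i$ and a relatively open interval $I_0$ with

$$\emptyset\ne I_0\cap K\subseteq\{\phi\le2^i\}.$$

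Every component $I$ of $U$ that meets $I_0$ has an endpoint in $I_0\cap K$. Applying (4.2) to $\overline I$, we find that $\phi\le F_i\vee2^i$ on all of $I_0$. Then $I_0\subseteq U$, a contradiction. Therefore $U=[0,T]$, and $\phi$ is bounded by compactness. ∎

## 5. Proof of non-uniqueness for the mean-field CBO equation

We work in the setting of Theorem 1.2. Constants may depend on $\lambda,\nu,q,\alpha$ and on an upper bound for $T$.

### 5.1. The objective function and the auxiliary equation

Let $\psi\colon\mathbb R\to[0,1]$ be smooth, supported in $\{1/4\le|z|\le1\}$, and equal to $1$ on $\{1/3\le|z|\le2/3\}$. Set

$$k(x,y)=\chi(x-1)\,x^{q-1}\,\psi(xy),$$

with $k=0$ for $x\le1$, and define

$$w(x)=\langle x\rangle^{-1}+k(x_1,x_2)+k(x_2,x_1),\qquad f=-\beta^{-1}\log w.$$

On the support of $k$ we have $|y|\le1\le x$. Hence $\langle x\rangle^{-1}\le w(x)\le C\langle x\rangle^{q-1}$ and $w\le3$. Since also $|\nabla w(x)|\le C\langle x\rangle$, the bounds (1.2) follow.

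For $m\in L^2(0,T;\mathbb R^2)$, let $X^m$ be the unique solution of the linear equation obtained from (1.1) by replacing $\mathcal M_\beta(\rho_t)$ with $m(t)$. Its coordinates are

$$X^{m,i}_t=G^i_tX_0^i+Z^i_t,\qquad G^i_t=e^{\nu B^i_t-(\lambda+\nu^2/2)t},$$

where

$$dZ^i_t=-\lambda\big(Z^i_t-m^i(t)\big)\,dt+\nu\big(Z^i_t-m^i(t)\big)\,dB^i_t,\qquad Z^i_0=0.$$

The triple $(G^1,Z^1)$, $(G^2,Z^2)$, $X_0$ is independent. We write

$$\delta_i(t)=\Big(\int_0^tm^i(s)^2\,ds\Big)^{1/2},\qquad\delta=\delta_1\vee\delta_2.$$

**Lemma 5.1.** *For $i=1,2$ the following hold.*

*(a) $\mathbb E\sup_{s\le t}|Z^i_s|^4\le C\delta_i(t)^4$.*

*(b) If $\delta_i(t)>0$, then $\mathbb P\big(0<|Z^i_t|\le C\delta_i(t)\big)\ge c$.*

*(c) Suppose that $m^i=0$ on $[0,t_0]$, that $m^i\ge\varepsilon>0$ on $(t_0,T]$, and that $\delta_i(T)\le1$. Then, for $t>t_0$ and $0\le\vartheta<2/5$,*

$$\mathbb E|Z^i_t|^{-\vartheta}\le C_{\varepsilon,\vartheta}\,\delta_i(t)^{-\vartheta}.$$

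*Proof.* We drop the index $i$. Part (a) follows from the Burkholder–Davis–Gundy and Grönwall inequalities.

For (b), Itô's formula and Young's inequality give

$$\frac d{dt}\mathbb EZ_t^2=(\nu^2-2\lambda)\,\mathbb EZ_t^2+2(\lambda-\nu^2)\,m\,\mathbb EZ_t+\nu^2m^2\ge-C\,\mathbb EZ_t^2+\frac{\nu^2}2m^2.$$

Thus $\mathbb EZ_t^2\ge c\,\delta(t)^2$. By (a), the probability $\mathbb P(Z_t\ne0)\ge(\mathbb EZ_t^2)^2/\mathbb EZ_t^4$ is bounded below by a positive constant. We conclude with Chebyshev's inequality.

For (c) we use a short-time Gaussian approximation, in the spirit of [5]. For $t_0<s\le t$, write $Z_s=N_s+e_s$, where

$$N_s=\lambda\int_0^sm\,du-\nu\int_0^sm\,dB,\qquad e_s=-\lambda\int_{t_0}^sZ\,du+\nu\int_{t_0}^sZ\,dB.$$

The variable $N_s$ is Gaussian with variance $\nu^2\delta(s)^2$. By (a),

$$\mathbb Ee_s^2\le C(s-t_0)\,\delta(s)^2\le C\varepsilon^{-2}\delta(s)^4.$$

By linearity, $Z_t=\Gamma Z_s+Z'$, where $\Gamma=G_t/G_s$ and the pair $(\Gamma,Z')$ is independent of $\mathscr F_s$. If $|Z_t|\le r$ and $|e_s|\le r$, then $|N_s+Z'/\Gamma|\le r(1+1/\Gamma)$. Conditioning on $(\Gamma,Z')$, we get

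$$\mathbb P(|Z_t|\le r)\le C_\varepsilon\frac{\delta(s)^4}{r^2}+C\frac r{\delta(s)}.$$

For $0<r\le\delta(t)$, choose $s$ with $\delta(s)=r^{3/5}\delta(t)^{2/5}$. Since $\delta(t)\le1$, this yields

$$\mathbb P(|Z_t|\le r)\le C_\varepsilon\big(r/\delta(t)\big)^{2/5},$$

and (c) follows by integration. ∎

We now estimate the response of the consensus point. Let $g(x)=x_1w(x)$.

**Lemma 5.2.** *There is $\delta_*\in(0,1]$ such that the following hold whenever $\delta(t)\le\delta_*$.*

*(a) $c\le\mathbb E\,w(X^m_t)\le3$.*

*(b) If $\delta_2(t)=\delta(t)>0$, then $\mathbb E\,g(X^m_t)\ge c\,\delta(t)^{-\theta}$, the value $+\infty$ being allowed.*

*(c) For $1\le r\le2$,*

$$\mathbb E|g(X^m_t)|^r\le C+C\,\mathbb E\big[|Z^2_t|^{\alpha-rq};\,Z^2_t\ne0\big].$$

*The same statements hold with the two coordinates exchanged.*

*Proof.* Assume $\delta(t)\le1$. By Lemma 5.1(a), the variables $X^m_t$ then form a tight family, which gives (a).

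Split $g=g_1+g_2+g_3$, where

$$g_1=x_1\langle x\rangle^{-1},\qquad g_2=x_1k(x_2,x_1),\qquad g_3=x_1k(x_1,x_2).$$

We have $|g_1|,|g_2|\le1$ and $0\le g_3\le|x_1|$. The function $g_1$ is odd and Lipschitz, and $X^m_t-Z_t$ has a symmetric law. Also $|g_2(x)|\le|x_1|\wedge|x_2|$, and one coordinate of $X_0$ vanishes. Therefore

$$|\mathbb Eg_1(X^m_t)|+|\mathbb Eg_2(X^m_t)|\le C\,\mathbb E|Z_t|\le C\delta(t).\tag{5.1}$$

On $\{J=2\}$ we have $0\le g_3(X^m_t)\le|Z^1_t|$. On $\{J=1\}$ we have $X^m_t=(U,Z^2_t)$, where $U=G^1_t\xi+Z^1_t$. The variables $U$, $Z^2_t$ and $J$ are independent. We claim that, for some $R_0\ge4$,

$$\mathbb P(U\ge R)\le CR^{-\alpha}\quad(R>0),\qquad\mathbb P(R\le U\le2R)\ge cR^{-\alpha}\quad(R\ge R_0).\tag{5.2}$$

The first probability is at most $(2/R)^\alpha\big(\mathbb E(G^1_t)^\alpha+\mathbb E|Z^1_t|^\alpha\big)$. For the second, choose $A\ge1$ so that the event $\{A^{-1}\le G^1_t\le A,\ |Z^1_t|\le A\}$ has probability at least $1/2$, and let $R_0=4A$. On this event it suffices that $5R/4\le G^1_t\xi\le7R/4$, which has conditional probability at least $cR^{-\alpha}$. This proves (5.2).

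Now $g_3(U,0)=0$. For $y\ne0$, the quantity $g_3(U,y)$ is at most $|y|^{-q}$ and vanishes unless $U\ge1/(4|y|)$. If $R=1/(3|y|)\ge R_0$ and $R\le U\le2R$, it equals $U^q$. Hence (5.2) gives

$$\mathbb E\,g_3(U,y)^r\le C|y|^{\alpha-rq}\quad(y\ne0),\qquad\mathbb E\,g_3(U,y)\ge c|y|^{-\theta}\quad\Big(0<|y|\le\frac1{3R_0}\Big).$$

Integrating the first bound against the law of $Z^2_t$ proves (c). In the setting of (b), the second bound, Lemma 5.1(b) and (5.1) give

$$\mathbb E\,g(X^m_t)\ge c\,\delta(t)^{-\theta}-C\delta(t)$$

for small $\delta(t)$. This proves (b) for a suitable $\delta_*$. ∎

### 5.2. Proof of Theorem 1.2(a)

For $m=0$, the process $X^m$ is symmetric and stays on the axes, where $w(x)=\langle x\rangle^{-1}$. Its consensus point is therefore zero, and it solves (1.1).

Let $X$ be any strong solution and let $m(t)=\mathcal M_\beta(\rho_t)$. Since $\sigma_{\rho_t}(0)=-\nu\operatorname{diag}(m(t))$, Lemma 4.1 shows that $m\in L^2$. Thus $X=X^m$. If $\delta(T)=0$, then $X$ is the solution just described.

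Otherwise, let $t_0=\max\{t:\delta(t)=0\}<T$. Then $\mathcal M_\beta(\rho_{t_0})=0$. For $t>t_0$ close to $t_0$, Lemma 5.2 gives

$$|m(t)|\ge c\,\delta(t)^{-\theta}\ge c$$

wherever $m(t)$ is defined. So $m$ is not continuous. If $\theta>0$, it is not essentially bounded either, because $\delta(t)\to0$ as $t\downarrow t_0$. ∎

### 5.3. Proof of Theorem 1.2(b)

Let $\varepsilon=1\wedge(c/3)$, with $c$ as in Lemma 5.2(b). Let $T-t_0\le\tau\le\delta_*^4/4$. Consider the nonempty closed convex set

$$\mathcal K=\Big\{a\in L^2(0,T):\ a=0\text{ on }[0,t_0],\quad\varepsilon\le a(t)\le(t-t_0)^{-1/4}\text{ a.e. on }(t_0,T]\Big\}.$$

For $a\in\mathcal K$ and $m=(a,a)$ we have $\varepsilon\sqrt{t-t_0}\le\delta(t)\le\delta_*$ on $[t_0,T]$. Define

$$\mathcal Ta(t)=\frac{\mathbb E\,g(X^m_t)}{\mathbb E\,w(X^m_t)}.$$

This vanishes for $t\le t_0$. For $t>t_0$, Lemmas 5.1(c) and 5.2 show that it is well defined and that

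$$\varepsilon\le\varepsilon\,\delta(t)^{-\theta}\le\mathcal Ta(t)\le C\,\delta(t)^{-\theta}\le C'(t-t_0)^{-1/5}.\tag{5.3}$$

Hence $\mathcal T(\mathcal K)\subseteq\mathcal K$ once $C'\tau^{1/20}\le1$. Both $w$ and the law of $X^m_t$ are invariant under exchange of the coordinates, so

$$\mathcal M_\beta\big(\operatorname{Law}(X^m_t)\big)=\big(\mathcal Ta(t),\mathcal Ta(t)\big).$$

We next show that $\mathcal T$ is continuous with relatively compact image. Fix $t_1\in(t_0,T)$, and choose $r\in(1,2]$ with $rq-\alpha<2/5$. For $(a,t)\in\mathcal K\times[t_1,T]$ we have three facts.

- The variables $X^m_t$ are tight.
- The variables $g(X^m_t)$ are bounded in $L^r$, by Lemmas 5.2(c) and 5.1(c).
- The map $(a,t)\mapsto X^m_t$ is uniformly continuous in probability. Indeed, $G^iX^i_0$ is a fixed continuous process. By linearity and Lemma 5.1(a), $Z_t$ is Lipschitz in $a$ and $\frac12$-Hölder in $t$, with values in $L^2(\Omega)$.

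Since $g$ and $w$ are continuous, tightness and uniform integrability imply that $(a,t)\mapsto\mathcal Ta(t)$ is uniformly continuous on $\mathcal K\times[t_1,T]$. Here $t_1$ is arbitrary, and all elements of $\mathcal K$ share a square-integrable majorant. By the Arzelà–Ascoli theorem and dominated convergence, $\mathcal T$ is continuous on $\mathcal K$ and has relatively compact image in $L^2$.

Schauder's theorem gives a fixed point $a$, and $X^{(a,a)}$ solves (1.1). By (5.3), the derivative

$$\frac d{dt}\,\delta^{2+2\theta}=(1+\theta)\,\delta^{2\theta}a^2$$

lies between two positive constants almost everywhere on $(t_0,T]$. Thus $\delta(t)$ is comparable to $(t-t_0)^{1/(2+2\theta)}$, and (5.3) gives the stated rate. ∎

**Remark 5.3.** The bounded class can also be empty although solutions exist. Let $\theta>0$ and replace $\xi$ with $|\xi|$. Lemma 5.2 remains valid, since the left-hand side of (5.1) is at most $2$, which is absorbed by $c\,\delta^{-\theta}$. As in Section 5.2, a bounded consensus point must vanish almost everywhere. This is impossible, since the process would then stay on the positive half-axes. On the other hand, Section 5.3 with $t_0=0$ still gives a solution for small $T$.

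## 6. Proof of non-uniqueness for admissible fields

We prove that (i) fails in Theorem 1.3 whenever (ii) does. It is enough to treat $d=1$. For $d>1$, let the drift act on the first coordinate and depend only on the first marginal.

### 6.1. Reduction to a time-dependent drift

Let $V\colon\mathbb R^2\to\mathbb R$ and $\Theta\colon\mathbb R\to[0,\infty)$ be Borel functions, and write $\bar\mu$ for the mean of $\mu$. We take $\sigma\equiv1$ and

$$v_\mu(x)=1+\chi\big(\mathfrak m_1(\mu)-\Theta(\bar\mu)\big)\,V(\bar\mu,x-\bar\mu),\qquad\mu\in\mathcal P_1,\tag{6.1}$$

with $v_\mu\equiv1$ for $\mu\notin\mathcal P_1$. The mean serves as a clock, and $V$ is switched on when the first moment exceeds $\Theta$.

**Lemma 6.1.** *Let $Y$ be a continuous adapted process with symmetric marginal laws such that*

$$Y_t=B_t+\int_0^tV(s,Y_s)\,ds.\tag{6.2}$$

*Suppose that, at each $t\in[0,T]$ with $V(t,\cdot)\not\equiv0$,*

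$$\Theta(t)\ge T+\sqrt T,\qquad\Theta(t)+1\le\mathbb E|Y_t|<\infty.\tag{6.3}$$

*Then both $t+B_t$ and $t+Y_t$ solve (1.3) with the drift (6.1).*

*Proof.* The mean of either process is $t$ whenever it exists. If $V(t,\cdot)\equiv0$, the drift at time $t$ is therefore $1$ for both. At the other times, $\mathbb E|t+B_t|\le\Theta(t)$, while symmetry gives $\mathbb E|t+Y_t|\ge\mathbb E|Y_t|\ge\Theta(t)+1$. So the factor $\chi$ equals $0$ for the first process and $1$ for the second. ∎

In both constructions, $V$ is odd in $y$, and $Y$ is obtained by solving (6.2) path by path as an odd function of $B$. Its laws are thus symmetric. We shall also see that $\mathbb E|Y_t|$ is unbounded in $t$, so the two solutions differ in law.

### 6.2. The integral in (1.4) converges

*The drift.* For $u\ge1$, set

$$\omega(u)=\min\Big\{u^{3/2},\ \int_{u-1}^uh(e^{z/2})\,dz\Big\},\qquad\mathsf t(u)=\int_u^\infty\frac{dz}{\omega(z)}.$$

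The function $\omega$ is locally Lipschitz, and $1\le\omega(u)\le h(e^{u/2})$. Since (1.4) fails, $\mathsf t(u)$ is finite. Moreover, $\mathsf t(u)\ge2u^{-1/2}$.

Let $\Lambda$ be the inverse of $\mathsf t$, and let $H=e^\Lambda$. Then $H(0+)=\infty$ and $H'=-\omega(\Lambda)H\le-H$. We fix a large $u_0$; in particular we require that $\tau:=\mathsf t(u_0)\le1\wedge T$ and $e^{u_0/2}\ge T+\sqrt T$. For $0<t<\tau$, set $\Theta(t)=\sqrt{H(t)}$ and

$$V(t,y)=\chi\big(\Lambda(t)-u_0\big)\operatorname{sgn}(y)\Big[\sqrt{H(t)}\,\chi(|y|-1)+3H'(t)\,\chi\Big(\frac{|y|}{H(t)}-1\Big)\Big].$$

Both functions are zero at all other times.

*Admissibility.* Fix $R$. For $0\le m\le R$, the function $\chi(m-\Theta(t))V(t,y)$ vanishes when $t$ is near $0$. It is therefore bounded and Lipschitz in $(t,m,y)\in\mathbb R\times[0,R]\times\mathbb R$, which gives (3.1).

Where the second summand of (6.1) is nonzero, we have $\sqrt{H(\bar\mu)}\le\mathfrak m_1(\mu)$, and hence $\omega(\Lambda(\bar\mu))\le h(\mathfrak m_p(\mu))$. The term containing $H'$ is present only if $|x-\bar\mu|>H(\bar\mu)$. In that case $x$ and $x-\bar\mu$ have the same sign, because $0<\bar\mu<1<H(\bar\mu)$. Consequently,

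$$x\,v_\mu(x)\le|x|\big(1+\mathfrak m_1(\mu)\big),\qquad|v_\mu(x)|\le1+\mathfrak m_1(\mu)+3h(\mathfrak m_p(\mu))\,|x-\bar\mu|.$$

This proves (3.2) and (3.3).

*Upper bound.* We have $V=0$ for $|y|\le1$, and $V$ is bounded and Lipschitz away from $t=0$. Hence (6.2) has a unique solution for each Brownian path.

Let $\tau'=\mathsf t(u_0+1)$. For $s\le\tau'$ and $y\ge2H(s)$ we have

$$V(s,y)=\sqrt{H(s)}+3H'(s)\le2H'(s).$$

Suppose that $0<t\le\tau'$ and $Y_t>2H(t)$. Integrating from the last $s<t$ with $Y_s=2H(s)$ gives $Y_t\le2H(t)+2B^*$. The same argument applies to $-Y$, and $V$ is bounded after time $\tau'$. Therefore, for every $t\in[0,T]$, there is a finite constant $C_t$ with

$$|Y_t|\le C_t+4B^*.\tag{6.4}$$

In particular, $Y_t$ has sub-Gaussian tails.

*Lower bound.* Fix $t\in(0,\tau)$, and put $u=\Lambda(t)>u_0$, $t_1=\mathsf t(4u)$ and $t_2=\mathsf t(3u)$. Then $u^{-1/2}\le t_1<t_2<t$. Let $\gamma(s)=\frac52\min\{s/t_1,1\}$, and consider the event

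$$\Omega_t=\Big\{\sup_{s\le t}|B_s-\gamma(s)|\le\tfrac12\Big\}.$$

By the Cameron–Martin formula and symmetry,

$$\mathbb P(\Omega_t)\ge e^{-25/(8t_1)}\,\mathbb P\Big(\sup_{s\le t}|B_s|\le\tfrac12\Big)\ge c\,e^{-4\sqrt u},$$

where $c$ is an absolute constant. On $\Omega_t$ we have $-\frac12\le B\le3$ on $[0,t]$ and $B\ge2$ on $[t_1,t]$.

On this event, let $D=Y-B$. If $s\le t$ and $-\frac12\le D_s\le e^u-3$, then $-1\le Y_s\le H(s)$, so $D'_s\ge0$. It follows that $D\ge0$ on $[0,t]$, and that $D$ cannot fall below $e^u-3$ on this interval after reaching that level.

Suppose that $D$ does not reach it by time $t$. Then $2\le Y\le H$ on $[t_1,t_2]$, so $D'=\sqrt H$ there. For large $u_0$ this gives

$$D_t\ge\int_{3u}^{4u}\frac{e^{z/2}}{\omega(z)}\,dz\ge\frac{e^{3u/2}}{8\sqrt u}>e^u,$$

a contradiction. Hence $Y_t\ge e^u-1$ on $\Omega_t$. For large $u_0$ we conclude that

$$\mathbb E|Y_t|\ge c\,e^{-4\sqrt u}(e^u-1)\ge e^{u/2}+1=\Theta(t)+1.$$

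Thus (6.3) holds, and $\mathbb E|Y_t|\to\infty$ as $t\downarrow0$. By Lemma 6.1 and (6.4), statement (i) fails even for $\mathcal N=\emptyset$. ∎

### 6.3. The set $\mathcal N$ is uncountable

We construct fields with growth $h\equiv1$, and hence with any growth $h$.

*The drift.* Every uncountable Borel set of reals contains a nonempty compact perfect nowhere dense set [9, Theorem 13.6]. Let $K\subseteq\mathcal N$ be such a set, and let $Q_\emptyset$ be its convex hull. Given the interval $Q_{\mathbf i}$, indexed by a binary word $\mathbf i$, let $I_{\mathbf i}$ be a longest component of $Q_{\mathbf i}\setminus K$. Let $Q_{\mathbf i0}$ and $Q_{\mathbf i1}$ be the closed intervals remaining to its left and to its right. They are nondegenerate, and the sets $K_n=\bigcup_{|\mathbf i|=n}Q_{\mathbf i}$ decrease to $K$.

Choose a smooth function $\zeta_n\colon\mathbb R\to[0,1]$, vanishing outside $K_n$, which behaves as follows on each $Q_{\mathbf i}$ with $|\mathbf i|=n$. It increases from $0$ to $1$ inside $I_{\mathbf i0}$, it decreases from $1$ to $0$ inside $I_{\mathbf i1}$, and it is locally constant elsewhere. In particular, $\zeta_n=1$ on $I_{\mathbf i}$.

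Start from $b_{-1}=1$ and $D_{-1}=\Theta_{-1}=0$. At step $n\ge0$, put

$$b_n=3b_{n-1}+2D_{n-1},\qquad r_n=b_n+D_{n-1}.$$

For $|\mathbf i|=n$, consider the event

$$\Omega_{\mathbf i}=\big\{|B|<b_n\text{ on }[0,\min Q_{\mathbf i}],\quad B>2b_n\text{ on }[\inf I_{\mathbf i0},T],\quad B^*<3b_n\big\}.$$

It corresponds to a nonempty open set of paths, so $\varepsilon_n=\min_{|\mathbf i|=n}\mathbb P(\Omega_{\mathbf i})>0$. Define

$$A_n=\frac{\Theta_{n-1}+1}{\varepsilon_n},\qquad V_n(t,y)=A_n\zeta_n'(t)\operatorname{sgn}(y)\,\chi(|y|-r_n),\qquad D_n=D_{n-1}+2^{n+1}A_n.$$

Finally, choose

$$\Theta_n\ge\Theta_{n-1}+1+T+\sqrt T+\sup|V_n|.$$

The function $V_n$ vanishes at times outside the gaps $I_{\mathbf i}$ with $|\mathbf i|=n+1$. We let $\Theta=\Theta_n$ on these gaps, $\Theta=0$ at all remaining times, and $V=\sum_nV_n$.

*Admissibility.* Formula (6.1) now reads

$$v_\mu(x)=1+\sum_{n\ge0}\chi\big(\mathfrak m_1(\mu)-\Theta_n\big)\,V_n(\bar\mu,x-\bar\mu).\tag{6.5}$$

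Each summand is Lipschitz, and only finitely many are nonzero on $\mathcal P_{p,R}$. This gives (3.1). For a given $\mu$ at most one summand is nonzero, so $|v_\mu(x)|\le1+\mathfrak m_1(\mu)$. This gives (3.2), and (3.3) with $h\equiv1$.

*The solution.* Let $Y^n$ solve (6.2) with drift $V_0+\dots+V_n$, and let $Y^{-1}=B$. This drift causes a total displacement of at most $D_n$.

If $B^*\le b_n$, then $|Y^{n-1}|\le r_n$. Hence $V_n$ vanishes along $Y^{n-1}$, and $Y^n=Y^{n-1}$. Since $b_n\uparrow\infty$, the sequence $Y^n$ is eventually constant on each path. Its limit $Y$ is continuous and adapted, solves (6.2), and satisfies

$$Y=Y^n\quad\text{on }\{B^*\le b_{n+1}\}.$$

*Upper bound.* Fix $t\in[0,T]\setminus K$, and choose $n_0$ with $t\notin K_{n_0}$. If $B^*\le b_{n_0}$, then $|Y_t|\le B^*+D_{n_0-1}$.

Otherwise $b_n<B^*\le b_{n+1}$ for some $n\ge n_0$, so that $Y=Y^n$ and $\zeta_n(t)=0$. Suppose that $Y_t>r_n+1$, and let $s<t$ be the last time with $Y_s=r_n+1$. On $[s,t]$, the contribution of $V_n$ is $A_n(\zeta_n(t)-\zeta_n(s))\le0$. Hence

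$$Y_t\le r_n+1+D_{n-1}+2B^*\le2b_n+2B^*\le4B^*.$$

This bound also holds if $Y_t\le r_n+1$, and it holds for $-Y_t$ by symmetry. Thus (6.4) is valid for every $t\notin K$.

*Lower bound.* Let $|\mathbf i|=n$ and $s=\inf I_{\mathbf i0}$. On $\Omega_{\mathbf i}$ we have $Y=Y^n$, because $3b_n\le b_{n+1}$. The drift $V_n$ does not act before time $s$: we have $|Y^{n-1}|\le r_n$ up to time $\min Q_{\mathbf i}$, and $\zeta_n'=0$ from then until $s$. For $s\le t\le\sup I_{\mathbf i}$, therefore,

$$Y_t\ge B_t-D_{n-1}+\int_s^tV_n(z,Y_z)\,dz>r_n+1+\int_s^tV_n(z,Y_z)\,dz.$$

On this interval $\zeta_n'\ge0$, so the integrand is nonnegative as long as $Y>0$. By continuity, $Y$ stays above $r_n+1$, and the integral equals $A_n\zeta_n(t)$. It follows that

$$\mathbb E|Y_t|\ge\varepsilon_nA_n=\Theta_{n-1}+1,\qquad t\in I_{\mathbf i}.$$

The gaps are disjoint from $K$, so this expectation is finite by (6.4). Thus (6.3) holds, and $\mathbb E|Y_t|$ is unbounded in $t$. Lemma 6.1 shows that (i) fails, which completes the proof of Theorem 1.3. ∎

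**Remark 6.2.** If the constants $L_R$ in (3.1) are bounded and $X_0\in L^p$, then Lemma 4.1 and Theorem 2.1 give uniqueness among all solutions with $\rho_t\in\mathcal P_p$ for almost every $t$. This fails for arbitrarily slow growth of $L_R$.

Indeed, let $L$ be positive, nondecreasing and unbounded, and take $K$ of measure zero. The $n$-th summand in (6.5) has a Lipschitz bound $l_n$ that does not depend on $\Theta_n$, and it vanishes on $\mathcal P_{p,R}$ if $R\le\Theta_n$. Choosing $\Theta_n$ so that also $L(\Theta_n)\ge l_0+\dots+l_n$, we obtain a counterexample with $L_R\le L(R)$.

## Appendix A. The truncation argument for admissible fields

*Proof of Proposition 3.2.* We follow [1, Sections 4 and 5]. Let $\varphi_R(\mu)=1-\chi(\mathfrak m_p(\mu)-R)$, and let $\mathbf o$ be the Dirac mass at the origin. Set

$$v^R_\mu=v_{\mathbf o}+\varphi_R(\mu)(v_\mu-v_{\mathbf o}),\qquad\sigma^R_\mu=\sigma_{\mathbf o}+\varphi_R(\mu)(\sigma_\mu-\sigma_{\mathbf o}).$$

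On $\mathbb R^d\times\mathcal P_{p,R+1}$, the two differences are Lipschitz and are bounded by $(R+1)L_{R+1}$. The function $\varphi_R$ is Lipschitz and vanishes outside $\mathcal P_{p,R+1}$. Hence $v^R$ and $\sigma^R$ are globally Lipschitz. By convexity, they satisfy (3.2) with the original constant.

Let $X^R$ be the solution given by Theorem 2.1. Itô's formula, (3.2) and Young's inequality yield

$$\mathbb E|X^R_t|^p\le\mathbb E|X_0|^p+C\int_0^t\big(1+\mathbb E|X^R_s|^p\big)\,ds,$$

with $C$ independent of $R$. By Grönwall's inequality, the $p$-th moments are bounded uniformly in $t$ and $R$. For large $R$, the cut-off therefore equals $1$ along $X^R$, and $X^R$ solves (1.3).

Conversely, any two solutions with bounded $p$-th moment solve the same truncated equation for large $R$. By Lemma 4.1, both satisfy $\mathbb E\sup_t|X_t|^p<\infty$. They coincide by Theorem 2.1. ∎
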